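\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\Rem}{\mathsf{Rem}}
\newcommand{\est}{\widehat{\tau}_{\mathsf{adj},2}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
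\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{\Large Bias and Variance of HOIF-Motivated Covariate Adjustment:\\ A Short Proof via Bernoulli Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order influence functions (HOIF) lead to a covariate-adjusted estimator for randomized experiments that remains $\sqrt n$-consistent when the number of covariates is proportional to the sample size $n$. The main theorem of Zhao, Wang, Liu and Zhang gives its bias and variance under complete randomization. Their proof enumerates the ways in which pairs of dependent treatment indicators can overlap. In this paper, we give a short, self-contained proof with no case analysis. We compute the mean and variance under independent assignment, as polynomials in the assignment probability. A linear substitution, which goes back to Jaynes's finite form of de Finetti's theorem, turns these polynomials into the exact moments under complete randomization. The argument gives an explicit variance remainder, improves its order from $o(n^{-1})$ to the sharp $O(n^{-2})$, and needs no assumption on the covariates.
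\end{abstract}

\noindent\textbf{Keywords:} Covariate adjustment, Complete randomization, Finite exchangeability, Higher-order influence functions

\section{Introduction}
\label{sec:intro}

Baseline covariates can make the analysis of a randomized trial more precise, even when the model used to adjust for them is wrong. For a completely randomized experiment (CRE) with a fixed number $p$ of covariates, \citet{lin2013} established this using only the randomness of the treatment assignment. \citet{lei2021} let $p$ grow with the sample size $n$ and corrected the resulting bias. \citet{chiang2023} isolated a linear and a quadratic term in the estimation error, and found the variance of each when the leverages tend to zero. \citet{lu2025} proved a central limit theorem for a debiased estimator with $p$ proportional to $n$.

\citet{zhao2024} connected such estimators with the higher-order influence functions (HOIF) of \citet{robins2008}. Their basic estimator $\est$ subtracts a second-order $U$-statistic from the treated sample mean. Their main result (Theorem~1 there) gives its exact bias, and gives its variance as an interpretable main term plus a negligible remainder.

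What makes the variance laborious is that the treatment indicators in a CRE are dependent. The literature offers three ways to handle this. The first is enumeration. \citet{zhao2024} split the calculation into ten sums according to which indices coincide, evaluate nine covariances of products of indicators, and reassemble the main term from the pieces. General variance formulas for pairwise statistics, from \citet{mantel1967} to Proposition~1 of \citet{chen2026}, rest on the same kind of enumeration. The second is to couple the CRE to independent assignment, as \citet{lu2025} do following \citet{hajek1960}. Their limiting variance already has the form of the main term, with centered outcomes. However, the coupling error must be bounded, and the result is an approximation. The third is the orthogonal decomposition for sampling without replacement \citep{bloznelis2001,filmus2015}. To use it here, one would recenter the kernel, establish the orthogonality and the norms of the components under dependence, and then undo the recentering to recover the main term.

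Under independent assignment, by contrast, the variance of a quadratic statistic is a sum of squared coefficients. This suggests a question: \emph{can the exact variance under CRE be read off from the independent case?} It can, provided that the independent calculation is done for every assignment probability.

\subsection*{Main contributions and organization}

\begin{enumerate}
\item We prove Theorem~1 of \citet{zhao2024} in full, including an exact expression for the remainder, without enumeration, coupling or recentering of the kernel. The only calculation made under CRE is a one-line recursion for $\bbE^{\sfd}(z_1\cdots z_k)$, where the $z_i$ are the centered and scaled indicators.

\item The same proof gives a finite-sample bound on the remainder, of sharp order $n^{-2}$. It also removes the leverage and invertibility conditions of the original statement.
\end{enumerate}

The tools are old. The transfer identity in Lemma~\ref{lem:transfer} is the moment form of the fact that finitely many exchangeable binary variables are a \emph{signed} mixture of i.i.d.\ ones; see \citet{jaynes1986}, and \citet{kerns2006} and \citet{janson2016} for general state spaces. Writing an adjusted estimator as a linear plus a quadratic form is an instance of the decomposition of \citet{hoeffding1948}. It appears in \citep{chiang2023,lu2025}, and in the discussion of asymptotic normality under Bernoulli sampling in \citep{zhao2024}. Our contribution is to combine the two into a proof of the theorem. None of the cited results is used without proof.

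Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:intuition} states the transfer identity and explains its role. Section~\ref{sec:results} states the theorem, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:lemma} and~\ref{app:theorem} contain the entire proof.

\section{Notation and Basic Setup}
\label{sec:setup}

\subsection*{Notation}

We keep the notation of \citet{zhao2024} where possible. A superscript $\sfd$ marks design-based moments under CRE. The Euclidean norm is $\|\cdot\|$, and $\one$ is the vector of ones. We write $A\lesssim A'$ if $A\le CA'$ for a universal constant $C$. Sums over $i\neq j$ run over ordered pairs. The sample variance of $\xi_1,\dots,\xi_n$ is
\[
V_n[\xi_i]\coloneqq\frac1{n-1}\Big\{\sum_{i}\xi_i^2-\frac1n\Big(\sum_i \xi_i\Big)^2\Big\}.
\]

Let $\bX_c$ be the $n\times p$ covariate matrix with its columns centered. The hat matrix is $\bH\coloneqq\bX_c(\bX_c^\top\bX_c)^-\bX_c^\top$, where $(\cdot)^-$ is the Moore--Penrose inverse. It is the orthogonal projection onto the column space of $\bX_c$, so it is symmetric and
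\begin{equation}
\label{eq:hat}
\bH\one=\mathbf 0,\qquad \sum_{j:j\ne i}H_{i,j}^2=H_{i,i}(1-H_{i,i}),\qquad 0\le H_{i,i}\le1,\qquad \sum_iH_{i,i}\le p.
\end{equation}

\subsection*{Basic Setup}

Unit $i$ has a treatment indicator $t_i\in\{0,1\}$ and a potential outcome $y_i(1)$, which is observed when $t_i=1$. Covariates and potential outcomes are nonrandom. Control outcomes play no role, so \emph{we abbreviate $y_i(1)$ to $y_i$ throughout} and put $\by\coloneqq(y_1,\dots,y_n)^\top$. The target is $\bar\tau\coloneqq n^{-1}\sum_iy_i$. Fix an integer $1\le n_1\le n-1$, and set $\pi_1\coloneqq n_1/n$, $\pi_0\coloneqq1-\pi_1$ and $r\coloneqq\pi_0/\pi_1$.

\begin{assumption}[CRE]
\label{as:cre}
The vector $\bt=(t_1,\dots,t_n)^\top$ is uniform on the binary vectors with exactly $n_1$ ones.
\end{assumption}

The HOIF-motivated estimator is
\begin{equation}
\label{eq:estimator}
\est\coloneqq\frac1n\sum_{i}\frac{t_iy_i}{\pi_1}-\frac1n\sum_{i\ne j}\Big(\frac{t_i}{\pi_1}-1\Big)H_{i,j}\frac{t_jy_j}{\pi_1}.
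\end{equation}
We regard \eqref{eq:estimator} as a function of $\bt$ on all of $\{0,1\}^n$, with the number $\pi_1$ held fixed. It is convenient to work with $z_i\coloneqq t_i/\pi_1-1$, which takes the values $r$ and $-1$.

\section{From Bernoulli Sampling to CRE: Statistical Intuition}
\label{sec:intuition}

For $u\in[-1,r]$, let $\bbE_u$ and $\var_u$ refer to i.i.d.\ Bernoulli assignment with probability $\pi_1(1+u)$. The $z_i$ are then independent, with mean $u$ and variance
\[
s(u)\coloneqq(1+u)(r-u).
\]
The value $u=0$ is the usual Bernoulli counterpart of the CRE. Put $m_0\coloneqq1$, $m_k\coloneqq\bbE^{\sfd}(z_1\cdots z_k)$ for $1\le k\le n$, and $m_k\coloneqq0$ for $k>n$. Let $\calL$ be the linear functional on polynomials that replaces $u^k$ by $m_k$:
\[
\calL\Big(\sum_k\gamma_ku^k\Big)\coloneqq\sum_k\gamma_km_k.
\]

\begin{lemma}
\label{lem:transfer}
Under Assumption~\ref{as:cre}, the following hold.
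\begin{enumerate}
\item For every function $g$ of $\bt\in\{0,1\}^n$, the mean $\mu(u)\coloneqq\bbE_u g$ and the variance $v(u)\coloneqq\var_u g$ are polynomials in $u$, and
\begin{equation}
\label{eq:transfer}
\bbE^{\sfd}g=\calL(\mu),\qquad \var^{\sfd}g=\calL(v)+\calL(\mu^2)-\calL(\mu)^2.
\end{equation}
\item We have $m_1=0$ and $m_2=-r/(n-1)$. Moreover, $|m_2|\lesssim n_1^{-1}$ and $|m_3|+|m_4|\lesssim n_1^{-2}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. Identity \eqref{eq:transfer} reads as a law of total variance in which $u$ behaves like a random variable with mean zero and a small \emph{negative} variance $m_2$. For a statistic of low degree, one therefore expects
\begin{equation}
\label{eq:intuition}
\var^{\sfd}g\approx v(0)-\frac{r}{n-1}\,\mu'(0)^2.
\end{equation}
The first term is the Bernoulli variance. The second removes the part of it that comes from fluctuations in the number of treated units. Corrections of this form are familiar from the comparison of ensembles in statistical mechanics \citep{lebowitz1967}. For $\est$, the correction turns a sum of squared residuals into their sample variance. The proof below uses only the exact identity \eqref{eq:transfer}.

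\section{From Bernoulli Sampling to CRE: Theoretical Results}
\label{sec:results}

The identities in the theorem hold for every $n\ge2$. The following condition is used only to convert them into rates.

\begin{assumption}[Regularity conditions]
\label{as:regular}
For a constant $B$ not depending on $n$, (a) $\max_i|y_i|\le B$, and (b) $1/\pi_1\le B$.
\end{assumption}

\begin{theorem}[Theorem 1 of \citep{zhao2024}, with a sharper remainder]
\label{thm:main}
Under Assumption~\ref{as:cre}, the following hold.
\begin{enumerate}
\item The bias is
\begin{equation}
\label{eq:bias}
\bias^{\sfd}(\est)=\frac{\pi_0}{\pi_1}\frac1{n(n-1)}\sum_{i\ne j}H_{i,j}y_j=-\frac{\pi_0}{\pi_1}\frac1{n(n-1)}\sum_iH_{i,i}y_i.
\end{equation}
Under Assumption~\ref{as:regular}(a), its absolute value is at most $B\dfrac{\pi_0}{\pi_1}\dfrac{p}{n(n-1)}$.

\item The variance is $\var^{\sfd}(\est)=\nu^{\sfd}+\Rem$, where $\nu^{\sfd}\coloneqq\nu_1^{\sfd}+\nu_2^{\sfd}$ and
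\begin{align*}
\nu_1^{\sfd}&\coloneqq\frac{\pi_0}{\pi_1}\frac1nV_n\Big[y_i-\sum_{j:j\ne i}H_{j,i}y_j\Big],\\
\nu_2^{\sfd}&\coloneqq\Big(\frac{\pi_0}{\pi_1}\Big)^2\frac1{n^2}\Big\{\sum_iH_{i,i}(1-H_{i,i})y_i^2+\sum_{i\ne j}H_{i,j}^2y_iy_j\Big\}.
\end{align*}
The remainder is given exactly by \eqref{eq:rem} below, and it satisfies
\begin{equation}
\label{eq:rembound}
|\Rem|\lesssim\|\by\|^2/n_1^3.
\end{equation}
Under Assumption~\ref{as:regular}, $\nu_1^{\sfd}=O(1/n)$, $\nu_2^{\sfd}=O(p/n^2)$ and $\Rem=O(1/n^2)$, so that
\[
\var^{\sfd}(\est)=O\Big(\frac1n\Big\{1+\frac pn\Big\}\Big).
\]
If also $p=o(n)$, then both $\nu^{\sfd}$ and $\var^{\sfd}(\est)$ equal $\nu_1^{\sfd}+o(1/n)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:theorem}.

\begin{remark}[Comparison with the original statement]
Besides Assumption~\ref{as:regular}(a), \citet{zhao2024} assume that the entries of $\bH$ are $O(p/n)$ and that $\bX_c^\top\bX_c$ is invertible. We need neither. Assumption~\ref{as:regular}(b) is implicit in their variance rates, which treat $\pi_0/\pi_1$ as bounded. It cannot be dropped from the claim $\nu_1^{\sfd}=O(1/n)$, because $n\nu_1^{\sfd}$ is $\pi_0/\pi_1$ times a quantity that does not depend on $n_1$. They write the order of the bias as $O(\frac{\pi_0}{\pi_1}\frac\alpha n)$ with $\alpha=\lim p/n$. Our bound gives this when $\alpha>0$. When $\alpha=0$, the symbol $\alpha$ must be read as $p/n$, since \eqref{eq:bias} need not vanish.
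\end{remark}

\section{Two Exact Examples}
\label{sec:examples}

Both examples can be checked by hand, and neither is needed for the proof.

\subsection{A complete enumeration}

Take $n=4$, a single covariate $(1,1,-1,-1)^\top$, and $\by=(1,0,0,0)^\top$. Table~\ref{tab:check} lists the values of $n\est$ over all assignments. Their variance, in the last column, is the sum of the two preceding columns. Those two are computed from the polynomials $\mu$ and $v$ in \eqref{eq:mu} and \eqref{eq:v}.

\begin{table}[htbp]
\centering
\caption{Direct enumeration and identity \eqref{eq:transfer}, for $n=4$.}
\label{tab:check}
\small
\begin{tabular}{cccccc}
\toprule
$n_1$ & Values of $n\est$ & $(m_2,m_3,m_4)$ & $\calL(v)$ & $\calL(\mu^2)-\calL(\mu)^2$ & Variance\\
\midrule
$1$ & $3,0,0,0$ & $(-1,2,-3)$ & $9/4$ & $-9/16$ & $27/16$\\
$2$ & $\frac12,\frac52,\frac52,0,0,0$ & $(-\frac13,0,1)$ & $7/4$ & $-67/144$ & $185/144$\\
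\bottomrule
\end{tabular}
\end{table}

\subsection{Sharpness of the remainder}

Let $n$ be even and $\pi_1=1/2$. Take a single covariate $\bx\in\{-1,1\}^n$ with $\one^\top\bx=0$, and let $\by=\bx$. Then $\bH=\bx\bx^\top/n$, which also satisfies the conditions of \citep{zhao2024}. The definitions give $n^2\nu_1^{\sfd}=1/(n-1)$ and $n^2\nu_2^{\sfd}=(n-2)/n$. Under CRE, $\sum_{j:j\neq i}(1+z_j)=n-1-z_i$ and $z_i^2=1$, so
\[
n\est=\frac1n\sum_ix_iz_i(1+z_i)=\frac1n\sum_ix_iz_i.
\]
This has variance $(1-m_2)/n=1/(n-1)$. Hence $\Rem=-(n-2)/n^3$, and the order $n^{-2}$ cannot be improved.

\section{Concluding Remarks}
\label{sec:conclusion}

The bias and variance of $\est$ under CRE are determined by two polynomials, its mean and variance under Bernoulli sampling. The dependence between assignments enters only through the three numbers $m_2,m_3,m_4$. Part~1 of Lemma~\ref{lem:transfer} uses nothing about CRE except exchangeability. It therefore applies, with the appropriate $m_k$, to any exchangeable design and any estimator. A natural next use is the exact variance of the outcome-centered estimator of \citet{lu2025}, which is cubic in the indicators.

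\appendix

\section{Proof of the Lemma in Section~\ref{sec:intuition}}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
\emph{Part 1.} The indicator of a point of $\{0,1\}^n$ is a product of factors $t_i$ or $1-t_i$, each affine in $z_i$. So every $g$ is a linear combination of products of distinct $z_i$. A product of $k$ distinct $z_i$ has mean $u^k$ under $\bbE_u$, by independence, and mean $m_k$ under CRE, by exchangeability. Hence $\bbE_ug$ is a polynomial and $\bbE^{\sfd}g=\calL(\bbE_ug)$. Applying this also to $g^2$, for which $\bbE_ug^2=v+\mu^2$, gives \eqref{eq:transfer}.

\emph{Part 2.} Under CRE, $\sum_iz_i=0$, so $m_1=0$. Multiply this constraint by $z_1\cdots z_k$, substitute $z_i^2=r+(r-1)z_i$, and take expectations:
\begin{equation}
\label{eq:recursion}
(n-k)\,m_{k+1}=-k\{r\,m_{k-1}+(r-1)\,m_k\},\qquad 1\le k<n.
\end{equation}
The case $k=1$ gives $m_2=-r/(n-1)$. Both $r$ and $|r-1|$ are at most $1+r=n/n_1$, and $n-k\ge n/4$ if $k\le3$ and $k<n$. Therefore $|m_{k+1}|\le12(|m_{k-1}|+|m_k|)/n_1$ for $k=1,2,3$ (trivially so if $k\ge n$). Starting from $m_0=1$ and $m_1=0$ gives the stated bounds.
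\end{proof}

\section{Proof of the Theorem in Section~\ref{sec:results}}
\label{app:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bD$ be the diagonal part of $\bH$. Let $\bG$ have entries $G_{i,j}\coloneqq H_{i,j}y_j$ for $i\ne j$, and zero diagonal. Then $\bG\one=(\bH-\bD)\by$ and, by \eqref{eq:hat}, $\bG^\top\one=-\bD\by$. Define
\[
\be\coloneqq\by-\bG\one=(\bI-\bH+\bD)\by,\qquad \bc\coloneqq(\bG+\bG^\top)\one=(\bH-2\bD)\by.
\]
Substituting $t_i/\pi_1=1+z_i$ in \eqref{eq:estimator} gives, for every $\bt\in\{0,1\}^n$,
\[
F\coloneqq n(\est-\bar\tau)=\be^\top\bz-\bz^\top\bG\bz.
\]

\medskip\noindent\emph{Step 1: Bernoulli sampling.} Since $\bG$ has zero diagonal,
\begin{equation}
\label{eq:mu}
\mu(u)\coloneqq\bbE_uF=au+bu^2,\qquad a\coloneqq\one^\top\be,\quad b\coloneqq-\sum_{i\ne j}H_{i,j}y_j=\sum_iH_{i,i}y_i.
\end{equation}
In terms of $\bw\coloneqq\bz-u\one$,
\[
F-\mu(u)=(\be-u\bc)^\top\bw-\sum_{i<j}H_{i,j}(y_i+y_j)w_iw_j.
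\]
The $w_i$ are independent and centered, with variance $s(u)$. So the variables $w_i$ and $w_iw_j$ ($i<j$) are pairwise uncorrelated, and
\begin{equation}
\label{eq:v}
v(u)\coloneqq\var_uF=s(u)\|\be-u\bc\|^2+s(u)^2q,\qquad q\coloneqq\sum_{i<j}H_{i,j}^2(y_i+y_j)^2.
\end{equation}
Write $v(u)=\sum_{k=0}^4v_ku^k$, and note that $v_0=r\|\be\|^2+r^2q$.

\medskip\noindent\emph{Step 2: transfer to CRE.} Lemma~\ref{lem:transfer} gives $\bbE^{\sfd}F=bm_2=-rb/(n-1)$, which is \eqref{eq:bias}. It also gives
\[
\var^{\sfd}F=v_0+\sum_{k=2}^4v_km_k+a^2m_2+2ab\,m_3+b^2(m_4-m_2^2).
\]
The residuals in $\nu_1^{\sfd}$ are the entries of $\be$, so
\[
n^2\nu_1^{\sfd}=\frac{r}{n-1}\big(n\|\be\|^2-a^2\big)=r\|\be\|^2+m_2\big(a^2-\|\be\|^2\big).
\]
Expanding $(y_i+y_j)^2$ in $q$ and using \eqref{eq:hat} gives $n^2\nu_2^{\sfd}=r^2q$. Subtracting these two quantities from $\var^{\sfd}F$ leaves
\begin{equation}
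\label{eq:rem}
n^2\,\Rem=m_2\|\be\|^2+\sum_{k=2}^4v_km_k+2ab\,m_3+b^2(m_4-m_2^2).
\end{equation}

\medskip\noindent\emph{Step 3: orders of magnitude.} The matrices $\bH$, $\bI-\bH$ and $\bD$ have operator norm at most one. Together with the Cauchy--Schwarz inequality, $(y_i+y_j)^2\le2y_i^2+2y_j^2$ and \eqref{eq:hat}, this gives
\[
\|\be\|+\|\bc\|\lesssim\|\by\|,\qquad |a|+|b|\lesssim\sqrt n\,\|\by\|,\qquad 0\le q\le2\sum_iH_{i,i}y_i^2\le2\|\by\|^2.
\]
The coefficients of $s$ are at most $n/n_1$ in absolute value, so $|v_k|\lesssim(n/n_1)^2\|\by\|^2$ by \eqref{eq:v}. Part~2 of Lemma~\ref{lem:transfer} and \eqref{eq:rem} now yield
\[
n^2|\Rem|\lesssim\frac{n^2}{n_1^2}\,\frac{\|\by\|^2}{n_1}+\frac{n\|\by\|^2}{n_1^2}\lesssim\frac{n^2\|\by\|^2}{n_1^3},
\]
which is \eqref{eq:rembound}.

Under Assumption~\ref{as:regular}(a), we have $|b|\le Bp$, which bounds the bias. We also have $\|\by\|^2\le nB^2$ and $q\le2B^2p$, so
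\[
0\le\nu_1^{\sfd}\lesssim\frac{rB^2}n,\qquad 0\le\nu_2^{\sfd}\le\frac{2r^2B^2p}{n^2},\qquad |\Rem|\lesssim\frac{B^2}{\pi_1^3n^2}.
\]
Under Assumption~\ref{as:regular}(b), $r\le1/\pi_1\le B$, and the remaining claims follow.
\end{proof}

\begin{remark}[The remainder in closed form]
The proof does not need the individual coefficients in \eqref{eq:rem}, but they can be read from \eqref{eq:recursion} and \eqref{eq:v}. For $n\ge4$,
\begin{gather*}
m_3=\frac{2r(r-1)}{(n-1)(n-2)},\qquad m_4=\frac{3r\{(n-2)r-2(r-1)^2\}}{(n-1)(n-2)(n-3)},\\
v_2=r\|\bc\|^2-2(r-1)\be^\top\bc-\|\be\|^2+(r^2-4r+1)q,\\
v_3=(r-1)(\|\bc\|^2-2q)+2\be^\top\bc,\qquad v_4=q-\|\bc\|^2.
\end{gather*}
\end{remark}

\end{document}
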